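# How much memory it takes to coordinate: the crowded limit of the Minority Game with market impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who play the Minority Game in a world with $P$ states and account for their own impact. Their learning rate $\Gamma$ and forgetting rate $\lambda$ are proportional to $\alpha=P/N$. In a fixed world, for $N\to\infty$ followed by $\alpha\to0$, we prove that there is a dynamical phase transition and locate it exactly. For $\Gamma>4\alpha$, agents with small nonzero initial preferences coordinate if their memory is longer than $N/2$ rounds. If it is shorter, they are trapped in a state whose volatility per agent is of order $1/\alpha$. In the thermodynamic limit the trap is permanent at fixed small $\alpha$. We also find the bistable region in closed form. In a world that changes every $\tau$ rounds on average, with $P$ fixed and $N\to\infty$, we derive a nonlinear diffusion for the scores. It is valid under a stability condition that always holds for $\Gamma\le4\alpha$. In that range infinite memory ends in the volatility of coin tossing, however slowly the world changes, whereas the best stationary state with finite memory has volatility per agent of order $\tau^{-1/2}$.

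---

People who share a road, a network or a market must settle on different ways of using it, usually by trial and error. How much of the past should they keep in mind? With too little they cannot tell a good habit from a lucky one. With too much they keep habits suited to a world that has disappeared.

The Minority Game [1] makes this question precise. Marsili, Mulet, Ricci-Tersenghi and Zecchina [2] studied the version in which agents discount old payoffs and account for their own effect on the outcome. A replica calculation gave them a static transition to coordination. Their simulations showed two effects that statics cannot explain. A dynamical transition keeps fast, forgetful learners away from equilibrium, and in a changing world finite memory does better than infinite memory.

Finite memory has proved hard to treat by the usual methods [3]. The dynamics with impact correction has been analysed for infinite memory [4]. For the game with neither impact correction nor discounting, nonrigorous theories describe an instability at high learning rates and a dependence on initial scores [5,6]. A discontinuous instability with coexistence occurs in a discounted model without disorder [7], and related failures to learn occur in a spin-glass game [8]. To our knowledge, neither of the two effects seen in Ref. [2] has been derived for that model.

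Here we prove both in crowded limits, where agents far outnumber states, starting from the stochastic learning rule itself. The dynamical transition has a simple mechanism. A population that learns too fast oscillates, and the oscillations grow until they reduce its effective learning rate to the largest stable value. Forgetting then competes with this reduced rate. The critical memory therefore depends on neither $\Gamma$ nor $P$.

The model is that of Ref. [2]. Agent $i$ has two strategies $s=\pm1$, which prescribe actions $a^\mu_{s,i}$ in the states $\mu=1,\dots,P$. The actions are independent uniform signs. In round $n$ a state $\mu_n$ is drawn uniformly, and each agent independently chooses $s_i$ with probability proportional to $e^{\Gamma U_{s_i,i}}$. She earns $-a^{\mu_n}_{s_i,i}A_n$, where $A_n=\sum_j a^{\mu_n}_{s_j,j}$. Each score $U_{s,i}$ is then multiplied by $1-\lambda/P$ and increased by $1/P$ times the payoff that $s$ would have earned against the choices of the others.

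Put
$$\Gamma=\gamma\alpha,\qquad \lambda=\ell\alpha,\qquad \xi_i^\mu=\frac{a^\mu_{+,i}-a^\mu_{-,i}}2,\qquad \Omega^\mu=\sum_i\frac{a^\mu_{+,i}+a^\mu_{-,i}}2 .$$
The memory is $P/\lambda=N/\ell$ rounds. The preferences $X_i=\Gamma(U_{+,i}-U_{-,i})/2$ obey
$$X_i(n+1)=\Big(1-\frac\ell N\Big)X_i(n)-\frac\gamma N\xi_i^{\mu_n}A_n+\frac\gamma N(\xi_i^{\mu_n})^2s_i(n),\tag{1}$$
and $s_i$ has conditional mean $m_i=\tanh X_i$. We use the time $t=n/N$. The volatility $\sigma^2(t)$ is the mean of $A_n^2$ given the current scores and actions. Coin tossing between the two actions gives $\sigma^2=N$.

Functions act on vectors coordinatewise, and $|\cdot|$ is the Euclidean norm. For $x\in\mathbb R^N$ we write $\langle x\rangle=N^{-1}\sum_ix_i$ and $\|x\|^2=\langle x^2\rangle$. Let $Q=\langle m^2\rangle$. With $Z$ a standard Gaussian, define the smoothed response and the *gain*
$$M_v(x)=\mathbb E\tanh(x+\sqrt v\,Z),\qquad G(y,v)=\frac\gamma2\langle M_v'(y)\rangle .\tag{2}$$

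We begin with the fixed world. The initial preferences are deterministic and satisfy $y_-\le|X_i(0)|\le y_+$. The numbers $\gamma,\ell>0$ and $y_\pm\ge0$ do not depend on $\alpha$ or $N$. "With high probability" (whp) refers to $N\to\infty$ at fixed $\alpha$ and fixed horizon $T$.

Let $y_*$ be the largest root of $\ell y=(\gamma/2)\tanh y$, and put $Q_*=\tanh^2y_*$ and $g_*=\gamma(1-Q_*)/2$. We say that the game *equilibrates* if, for every $\kappa>0$, there is $t_0$ such that for every $T$ and all $\alpha<\alpha_0(\kappa,T)$, whp
$$\big\|\,|X|-y_*\big\|+\Big|\frac{\sigma^2}N-\frac{1-Q_*}{2-g_*}\Big|\le\kappa\qquad(t_0\le t\le T).\tag{3}$$
Here $|X|$ is taken coordinatewise. If $y_*>0$, that is $\lambda<\Gamma/2$, almost all agents have acquired a preferred strategy, and we say that they *coordinate*. The volatility in (3) vanishes exponentially as $\gamma\to\infty$ at fixed $\ell$.

For $\gamma>4$, let $v_*>0$ be the unique root of $G(0,v)=2$. We say that the game is *trapped* if, for every $\kappa>0$, there are $t_0$ and $\alpha_0$ such that for all $\alpha<\alpha_0$ and **every** $T$, whp
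$$\Big|\frac{\alpha\sigma^2}N-\frac{8v_*}{\gamma^2}\Big|+\Big|Q-1+\frac4\gamma\Big|\le\kappa\qquad(t_0\le t\le T).\tag{4}$$
The constant $8v_*/\gamma^2$ tends to $1/\pi$ as $\gamma\to\infty$. Finally, for $\gamma>4$ put
$$y_s=\operatorname{arccosh}\frac{\sqrt\gamma}2,\qquad \ell_s=\frac{\sinh2y_s}{y_s}=\frac{\gamma\tanh y_s}{2y_s}\in\Big(2,\frac\gamma2\Big).$$

**Theorem 1.** *The game equilibrates in each of the following cases:*

1. *$\ell<\min(2,\gamma/2)$ and $y_->0$;*
2. *$\gamma>4$, $\ell<\ell_s$ and $y_->y_s$;*
3. *$\gamma<4$ and $\ell>\gamma/2$.*

*It is trapped if $\gamma>4$ and $\ell>\min\{\ell_s,\ \sinh(2y_+)/y_+\}$, where the ratio is read as $2$ when $y_+=0$.*

For $\gamma>4$, the range $\ell<\gamma/2$ in which a coordinated state exists thus splits into three regions, as in the simulations of Ref. [2].

| Region | Forgetting rate | Outcome |
|---|---|---|
| I | $\ell<2$ | Coordination whenever $y_->0$ |
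| II | $2<\ell<\ell_s$ | Coordination from strong preferences; trapping from weak or zero ones |
| III | $\ell_s<\ell<\gamma/2$ | Trapping for all $y_\pm$ |

The three boundaries meet at $(\gamma,\ell)=(4,2)$. The line $\ell=2$ is a memory of $N/2$ rounds. The static line $\lambda=\Gamma/2$ may be compared with the value $0.46\,\Gamma$ found at $\alpha=0.1$ [2].

A trapped population is far from every Nash equilibrium, pure or mixed. In an equilibrium no agent gains by choosing her strategy uniformly. Summing these inequalities gives $\mathbb E[(A-\Omega^\mu)A]\le N$. Since $|\Omega|^2\le NP$ whp, this forces $\sigma^2\le3N$, whereas (4) gives $\sigma^2$ of order $N/\alpha$.

To prove the theorem we split $X$ into a slow part $Y$ and a fast part of variance $v$. We shall show that $Y$ stays close to a vector $y$ which, as $\alpha\to0$, obeys
$$\dot y_i=-\ell y_i+\frac\gamma2M_v(y_i),\qquad g:=G(y,v)\le2,\qquad v\,(2-g)=0 .\tag{5}$$
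Near $y=0$ this reads $\dot y=(g-\ell)y$ with $g=\min(2,\gamma/2)$, which explains the threshold. The last two conditions have the form of the central flow proposed for gradient descent at the edge of stability [9] and developed in Refs. [10]. Here the updates are random, the disorder is quenched, and $\alpha N$ directions oscillate at once. The proof does not use those results.

Let $\Xi=(\xi_i^\mu)$, a $P\times N$ matrix with rows $\xi^\mu$, and define
$$b=\frac\gamma N(\Omega+\Xi m),\qquad h=|b|^2,\qquad K=\frac\gamma N\,\Xi\,\mathrm{diag}(\operatorname{sech}^2X)\,\Xi^{\mathsf T}.$$
Then $\beta_n:=\gamma A_n/N=b_{\mu_n}+\zeta_n$. Given the past and $\mu_n=\mu$, the noise $\zeta_n$ is centred, with variance $\gamma K_{\mu\mu}/N$ and fourth moment $O(N^{-2})$. Hence
$$\frac{\sigma^2}N=\frac h{\alpha\gamma^2}+\frac{\operatorname{tr}K}{\gamma P}.\tag{6}$$
By (1), $X=Y+z$ with $z=\Xi^{\mathsf T}w$, where $Y(0)=X(0)$, $w(0)=0$, and
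$$Y(n+1)=\Big(1-\frac\ell N\Big)Y+\frac\gamma N(\xi^{\mu_n})^2s,\qquad w(n+1)=\Big(1-\frac\ell N\Big)w-\beta_ne_{\mu_n}.$$
Here $e_\mu$ is a coordinate vector. Put $v=|w|^2/2$. Each $Y_i$ is bounded by $B=\max(y_+,\gamma/\ell)$ and moves by $O(1/N)$ per round.

For small $\alpha$, standard singular-value and concentration bounds [11] show that the following event $\mathcal E$ holds whp:
$$\frac N4\le\Xi\Xi^{\mathsf T}\le N,\qquad |\Omega|^2\le NP,\qquad \max_i\Big|\frac1P\sum_\mu(\xi_i^\mu)^2-\frac12\Big|\le N^{-1/3}.$$
We work on $\mathcal E$. There $\|\Xi^{\mathsf T}w\|\le|w|$, $\;|\Xi x|/N\le\|x\|$ and $|b|\le2\gamma$.

The first step, a cavity argument [12], shows that no single state carries a macroscopic part of the oscillation.

**Lemma 1.** *At fixed $\alpha$ and $T$, $\;\mathbb E[1_{\mathcal E}\sum_\mu b_\mu^4]=O(1/N)$ uniformly in $n\le TN$. Moreover, whp $\max_{n\le TN}|w(n)|_\infty\le N^{-1/6}$.*

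*Proof.* Constants in this proof may depend on $\alpha$ and $T$. Fix a state $\mu'$. Let $\tilde X$ be a copy of the game, with the same actions and states, which only applies the discount when $\mu_n=\mu'$. It is independent of the actions in state $\mu'$. Therefore $r=|\tilde b_{\mu'}|+N^{-1/2}$ satisfies $\mathbb Er^4\le CN^{-2}$.

We use Bobkov's theorem [13]: a sum of independent centred variables $\eta_i$ with total variance $V$ is within $C(\sum_i\mathbb E\eta_i^6/V)^{1/4}$ of $\sqrt V Z$ in the Wasserstein distance $W_4$. For $\eta_i=\xi_i^\mu(s_i-m_i)$ this bound is an absolute constant. Also $\sqrt V=|\xi^\mu\operatorname{sech}X|$ is 1-Lipschitz in $X$. So, with $x=\|X-\tilde X\|$, the choices in each round can be coupled so that conditionally
$$\mathbb E|\zeta-\tilde\zeta|^4\le C(N^{-4}+x^4N^{-2}).$$

When $\mu_n=\mu\neq\mu'$, the increment of $X-\tilde X$ is
$$J=-\frac\ell N(X-\tilde X)-\xi^\mu(b_\mu-\tilde b_\mu+\zeta-\tilde\zeta)+\frac\gamma N(\xi^\mu)^2(s-\tilde s).$$
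When $\mu=\mu'$, the terms $\tilde b_\mu,\tilde\zeta,\tilde s$ are absent. We have $|b-\tilde b|\le\gamma x$ and $|b_{\mu'}|\le\gamma x+r$. Averaging over one round gives
$$\|\mathbb EJ\|\le C(x+r)/N,\qquad \mathbb E\|J\|^k\le C(x+r)^k/N\quad(k=2,4).$$
The conditional mean increment of $x^4$ is thus at most $C(x^4+r^4)/N$. By Gronwall's inequality, $\mathbb E[1_{\mathcal E}x^4]\le CN^{-2}$. The same bound follows for $b_{\mu'}^4$, and we sum over $\mu'$.

Consequently $\mathbb E[1_{\mathcal E}\beta_n^4]\le CN^{-2}$, so whp all $|\beta_n|\le N^{-1/5}$. Whp no state is drawn more than $\log N$ times, which gives the bound on $w$. ∎

From now on $C$, $c$ and the constants in $O(\cdot)$ are independent of $\alpha$, $T$ and $N$, while $C_T$ may depend on $T$. The symbol $o(1)$ refers to $N\to\infty$, in probability. Put
$$\theta=\alpha^{1/3},\qquad\delta=\alpha^{1/12}.$$
Let $\mathcal M$ be the set of vectors $\phi(X(0))$ with $\phi$ nondecreasing and $|\phi|\le B$. It contains the constant vectors with entries in $[-B,B]$.

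**Lemma 2.** *Fix $R$ and Lipschitz functions $f_1,f_2$ on $[-B,B]\times\mathbb R$. For small $\alpha$, whp the average $\langle f_1(y,\Xi^{\mathsf T}w)f_2(y,\Xi^{\mathsf T}w')\rangle$ is within $\theta$ of its mean over $\Xi$, simultaneously for all $y\in\mathcal M$ and $|w|,|w'|\le R$.*

*Proof.* For fixed arguments the summands are independent and uniformly subexponential. By Bernstein's inequality, a deviation $\theta/2$ has probability at most $2e^{-c\theta^2N}$. The arguments have a $\sqrt\alpha$-net of size at most $(C/\sqrt\alpha)^{2P}(N+1)^{C/\sqrt\alpha}$, because a rounded monotone vector is determined by the positions of its jumps. Since $\alpha\log(1/\alpha)\ll\theta^2$, a union bound applies. On $\mathcal E$ the average and its mean are Lipschitz in $(y,w,w')$, which extends the bound off the net. ∎

By Lemma 1 and Lindeberg's theorem, along the trajectory these means may be computed, up to $o(1)$, as if $z_i(s)$ and $z_i(t)$ were centred Gaussians with variances $v(s),v(t)$ and covariance $w(s)\cdot w(t)/2$.

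Differential relations for the game are meant in integrated form, with an additive error $o(1)$ uniform on $[0,T]$.

**Lemma 3.** *For small $\alpha$, whp the following hold on $[0,T]$. First, $|w|\le R$ for a constant $R$. Next, let $y\in\mathcal M$ be arbitrary, possibly time dependent, and put $d=\|Y-y\|$ and $g=G(y,v)$. Then $g\ge c$ and*
$$\dot Y=-\ell Y+\frac\gamma2m,\tag{7}$$
$$|b-gw|\le C(d+\theta),\qquad \alpha\dot v=g(g-2)v+O(d+\theta).\tag{8}$$
*If $u$ is known at time $s$ and $|u|\le C$, then for $t\ge s$*
$$\alpha\frac{d}{dt}(u\cdot w)=-u\cdot b-\alpha\ell\,u\cdot w,\tag{9}$$
*with an error that vanishes in mean square, uniformly in $s$. Finally, for every $\kappa>0$ there is $\eta>0$ such that, for small $\alpha$ and whenever $d+\sqrt v\le\eta$,*
$$\|K-g\|_{\rm op}\le\kappa,\qquad \alpha\dot h=g(g-2)h+\alpha\gamma g^3+O\big(\kappa(h+\alpha)\big).\tag{10}$$

*Proof.* Taking conditional means of the increments gives (7), (9) and
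$$\alpha\dot v=-w\cdot b+h/2-2\alpha\ell v+O(\alpha),\tag{11}$$
up to martingales. These vanish by Doob's inequality, because their total variances do. For $Y$, the increments are $O(1/N)$. For $v$, they are controlled by $|\beta_n||w|_\infty+\beta_n^2$, and Lemma 1 applies after stopping when $|w|_\infty>N^{-1/6}$. For $u\cdot w$, the variance per round is at most $|u|^2(|b|_\infty^2+C/N)/P$, and Lemma 1 applies again.

We have $z_i\tanh(Y_i+z_i)\ge|z_i|-C$. Lemma 2 on the unit sphere and Khintchine's inequality give $\langle|z|\rangle\ge c|w|$. Thus $w\cdot b\ge c|w|-C$ for small $\alpha$, and (11) bounds $|w|$ by a constant $R$. Then $g\ge c$ by compactness.

For a unit vector $u$,
$$u\cdot b=\gamma\langle(\Xi^{\mathsf T}u)\tanh(y+z)\rangle+O(d+\sqrt\alpha).$$
For fixed $y$ and $w$, Taylor's formula gives
$$\mathbb E[\xi_i^\mu\tanh(y_i+z_i)]=\frac{w_\mu}2\big[\mathbb E\operatorname{sech}^2(y_i+z_i)+O(|w|_\infty)\big].$$
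Lemma 2 now gives the first part of (8), and (11) gives the second.

Next, $u\cdot Ku=\gamma\langle(\Xi^{\mathsf T}u)^2\operatorname{sech}^2X\rangle$. For any fixed $L$, replacing $X$ by $y$ changes this by at most
$$CL^2\|X-y\|+C\big\langle(|\Xi^{\mathsf T}u|-L/2)_+^2\big\rangle\le CL^2(d+\sqrt v)+C(L^{-2}+\theta),$$
where the absolute value inside the average is coordinatewise and we used Lemma 2. After the replacement it equals $G(y,0)+O(\theta)=g+O(v+\theta)$. Choosing first $L$ and then $\eta$ proves the bound on $K$.

Finally, expanding (1) shows that the increment of $b$ is $-\beta_nKe_{\mu_n}$ plus a vector of norm $O(\beta_n^2+1/N)$. Hence
$$\alpha\dot h=-2\,b\cdot Kb+\sum_\mu|Ke_\mu|^2\Big(b_\mu^2+\frac{\gamma K_{\mu\mu}}N\Big)+O\big(\sqrt h\,(h+\alpha)\big).$$
The martingale is bounded as for $u\cdot w$, with $Kb$ in place of $u$. The remaining terms vanish because $\sum_n\mathbb E[1_{\mathcal E}|\beta_n|^3]\to0$. Since $\sqrt h\le C(\sqrt v+d+\theta)$, (10) follows. ∎

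We now show that almost every agent averages over the oscillation. The quadratic dependence on $d$ below is what will make the trap permanent.

**Lemma 4.** *Let $I\subset[0,T]$ be an interval of length $\delta$, and fix $a\in C^1[-B,B]$. Suppose that $\|Y(t)-y(t)\|\le d$ on $I$, with $y(t)\in\mathcal M$. Suppose also that $|M'_{v(t)}-a|+|M''_{v(t)}-a'|\le\chi$ on $I\times[-B,B]$. Put*
$$E_i(x)=\int_I\big[\tanh(x+z_i)-M_v(x)-a(x)z_i\big]\,dt .$$
*Then, for small $\alpha$, whp $\big\|\sup_{|x|\le B}|E_i(x)|\big\|\le C\delta(\chi d+d^2+\delta)$, the norm being taken over $i$.*

*Proof.* Let $\rho(s,t)=w(s)\cdot w(t)$, $\;e=b-gw$ and $r^2=\iint_{I^2}\rho^2$. By (9) and $g\ge c$, for $s<t$,
$$|\rho(s,t)|\le R^2e^{-c(t-s)/\alpha}+\frac1\alpha\int_s^te^{-c(t-t')/\alpha}\,|w(s)\cdot e(t')|\,dt'+o(1).$$
The matrix $\int_Iww^{\mathsf T}ds$ has Frobenius norm $r$. Squaring, integrating and using Young's convolution inequality therefore gives
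$$r^2\le C\alpha+C\iint_{I^2}\big(w(s)\cdot e(t)\big)^2\le C\alpha+Cr\int_I|e|^2 .$$
By (8), $r\le C(\delta d^2+\theta)$.

Let $z,z'$ be jointly Gaussian with covariance $q$, and let $f_1,f_2$ have bounded second derivatives. Differentiating twice in $q$ gives
$$\operatorname{Cov}\big(f_1(z),f_2(z')\big)=q\,\mathbb Ef_1'(z)\,\mathbb Ef_2'(z')+O(q^2).$$
Under the Gaussian law, the integrands of $E_i$ and $E_i'$ have mean zero, and their $z$-derivatives have mean at most $\chi$ in absolute value. Apply Lemma 2, with constant $y=x$, to products of $1$, $z$, $\tanh(x+z)$ and $\operatorname{sech}^2(x+z)$. Uniformly in $x$,
$$\langle E(x)^2+E'(x)^2\rangle\le C\iint_{I^2}(\chi^2|\rho|+\rho^2+\theta)\le C(\chi^2\delta r+r^2+\theta).$$
We may assume $\chi\le C$. To finish, use $\sup_xE_i^2\le C\int_{-B}^B(E_i^2+E_i'^2)\,dx$ and $\theta=\delta^4$. ∎

Now let $y(t)$ solve the differential equation in (5), with $y(0)=X(0)$ and with $v(t)$ taken from the game. Its flow is increasing and preserves $[-B,B]$, so $y(t)\in\mathcal M$. Write $g(t)=G(y(t),v(t))$.

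**Lemma 5.** *Fix $T$ and $\kappa>0$. For small $\alpha$, whp the following hold on $[0,T]$.*

*(a) $\|Y-y\|\le C_T\delta$.*

*(b) If $G(y,0)\ge2+\kappa$ throughout $[t-\sqrt\alpha,t]$, then $v(t)\ge c_\kappa$, where $c_\kappa>0$ is independent of $T$ and $\alpha$.*

*(c) Outside a set of times of measure at most $\kappa$, we have $g\le2+\kappa$, and either $g\ge2-\kappa$ or $v\le\kappa$.*

*Proof.* (a) On each interval $[k\delta,(k+1)\delta]$, freeze $Y$ in the right side of (7), at a cost $O(\delta^2)$, and apply Lemma 4 with $a=0$. The errors $d_k=\|Y-y\|(k\delta)$ satisfy $d_k\le C\sum_{j<k}\delta(d_j+\delta)$. Gronwall's inequality gives the claim.

(b) By (a) and (8), $|h-2g^2v|\le C_T\delta$. So (10) provides $h_0>0$, depending on $\kappa$, such that $\alpha\dot h\ge c'_\kappa(h+\alpha)$ whenever $h\le h_0$ and $G(y,0)\ge2+\kappa$. Thus $h$ reaches $h_0$ within a time of order $\alpha\log(1/\alpha)$, and stays above $h_0/2$ for the rest of the interval. This bounds $v$ below.

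(c) Put $f(t,u)=u\,G(y(t),u)\,[G(y(t),u)-2]$, which is Lipschitz in both variables, and $\Phi(t)=\int_0^{v(t)}f(t,u)\,du$. By (8), $|\alpha\dot\Phi-f(t,v)^2|\le C_T\delta$. Since $\Phi$ is bounded,
$$\int_0^Tv^2(g-2)^2\,dt\le C_T\delta .$$
Outside a set of small measure, then, $|g-2|>\kappa$ forces $v$ to be as small as we wish. Suppose that $g>2+\kappa$ at such a time $t\ge\sqrt\alpha$. Then $G(y,0)\ge2+\kappa/2$ on $[t-\sqrt\alpha,t]$, contradicting (b). ∎

*Proof of Theorem 1.* We need the following inequalities, for $x\ge0$:
$$xM_v'(x)\le M_v(x)\le\min\{\tanh x,\ M_v'(x)\sinh x\cosh x\}.\tag{12}$$
The function $M_v'$ is a convolution of even log-concave functions, so it decreases on $x\ge0$. This gives the first inequality. It also gives $\partial_vM_v=M_v''/2\le0$, and hence $M_v\le\tanh$. Next,
$$M_v'(x)\cosh^2x=\mathbb E\big(\cosh\sqrt vZ+\tanh x\,\sinh\sqrt vZ\big)^{-2}$$
is even and convex in $\tanh x$, so it is nondecreasing for $x\ge0$. Multiplying by $\operatorname{sech}^2$ and integrating from $0$ to $x$ gives the last inequality.

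Let $\underline y=\min_i|y_i|$ and $\overline y=\max_i|y_i|$. Both solve the differential equation in (5), and
$$\frac\gamma2M_v'(\overline y)\le g\le\frac\gamma2M_v'(\underline y),\qquad \dot{\overline y}\le-\ell\overline y+\frac\gamma2\tanh\overline y.\tag{13}$$

*Equilibration.* In case 1, (12) and (13) give $\gamma M_v(\underline y)/2\underline y\ge g$. By Lemma 5(c),
$$\frac d{dt}\log\underline y\ \ge\ \min\Big\{2,\ \frac{\gamma\tanh\underline y}{2\underline y}\Big\}-\ell ,$$
up to an error whose integral over $[0,T]$ vanishes with $\alpha$. The right side is positive for $\underline y<y_*$. Together with (13), this brings all $|y_i|$ into any prescribed neighbourhood of $y_*$, from a time independent of $T$ onwards. From then on $g\le\gamma\tanh\underline y/2\underline y\le2-c$. By (8), $v\le C_T\delta$ one unit of time later.

In case 3, (13) drives $\overline y$ to $y_*=0$. Also $g\le\gamma/2<2$, so again $v\le C_T\delta$.

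In case 2 we have $y_*>y_s$. Choose $y_1\in(y_s,\min(y_-,y_*))$. Choose $v_1>0$ so that $\gamma M_v'(y_1)/2\le2-c$ and $\gamma M_v(y_1)/2>\ell y_1$ for all $v\le v_1$. As long as $v\le v_1$, we have $\underline y\ge y_1$, hence $g\le2-c$, and hence $v\le C_T\delta$ because $v(0)=0$. So $v$ never reaches $v_1$. The $y_i$ follow (5) with $v=0$, up to a vanishing error, and approach $\pm y_*$.

In all three cases $|X_i|$ is eventually close to $y_*$ in mean square, and $g$ is close to $g_*\in(0,2)$. After one more unit of time, (10) makes $h/\alpha$ close to $\gamma g_*^2/(2-g_*)$. By (6), $\sigma^2/N$ is then close to
$$\frac{g_*^2}{\gamma(2-g_*)}+\frac{g_*}\gamma=\frac{1-Q_*}{2-g_*}.$$

*Entering the trap.* If $y_+=0$, then $y\equiv0$. Otherwise (12), (13) and Lemma 5(c) give
$$\frac d{dt}\log\overline y\ \le\ \min\Big\{\frac{\sinh2\overline y}{\overline y},\ \frac{\gamma\tanh\overline y}{2\overline y}\Big\}-\ell ,$$
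again up to a vanishing integrated error. The first entry increases with $\overline y$, the second decreases, and both equal $\ell_s$ at $y_s$. Under the hypothesis, the right side is therefore at most $-c$ on $(0,y_+]$.

Given a small $\eta'>0$, we can thus fix $t_0$ so that, for small $\alpha$, both $\overline y$ and $\|Y\|$ are at most $\eta'$ on $[t_0-2,t_0]$. Since $\gamma>4$, Lemma 5(b) gives $v(t_0-1)\ge c$, with $c$ independent of $\eta'$.

From here on we use the reference vector $y=0$, so that $d=\|Y\|$. The function $G(0,v)$ is strictly decreasing. By (8), for any neighbourhood of $v_*$ there is $\eta_0>0$ with the following property: for small $\alpha$, as long as $d\le\eta_0$, the variable $v$ lies in that neighbourhood from time $t_0$ on. Put $M=M_{v_*}$. We may then apply Lemma 4 with $a=M'$ and with $\chi$ as small as we wish.

*Staying in the trap.* Let
$$\psi=M/M',\qquad \Lambda=\Big\langle\int_0^Y\psi(x)\,dx\Big\rangle .$$
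By (12), $x^2\le x\psi(x)\le Cx^2$ on $[-B,B]$, so $\Lambda$ is comparable to $d^2$.

Take an interval $I$ of length $\delta$ after $t_0$, up to whose end $d\le\eta_0$. Let $Y$ and $d$ denote the values at its left end, and put $\bar w=\int_Iw\,dt$. Lemma 4 and the bound $|M_v(x)-M(x)|\le\chi|x|$ give
$$\int_Im\,dt=\delta M(Y)+M'(Y)\,\Xi^{\mathsf T}\bar w+\tilde E,\qquad\|\tilde E\|\le C\delta(\chi d+d^2+\delta).\tag{14}$$
The middle term need not be small, but it has a favourable sign. Put
$$p=\frac1N\Xi M(Y),\qquad \bar K=\frac1N\Xi\,\mathrm{diag}(M'(Y))\,\Xi^{\mathsf T}\ge c,\qquad u=\bar K^{-1}p .$$
The vector $u$ is known at the start of $I$, and $|u|\le Cd$. By (9), $u\cdot\int_Ib\,dt=O(\alpha)$. By (14),
$$\int_Ib\,dt=\gamma\big(\delta p+\bar K\bar w+\Xi\tilde E/N\big)+O(\sqrt\alpha).$$
Since $u\cdot p\ge0$, it follows that $p\cdot\bar w\le C(d\|\tilde E\|+\delta^2)$.

Our choice of $\psi$ gives $\langle\psi(Y)M'(Y)\,\Xi^{\mathsf T}\bar w\rangle=p\cdot\bar w$. Also $\gamma|M(x)|/2\le2|x|$, by concavity and the definition of $v_*$. So (7) and (14) bound the change of $\Lambda$ over $I$:
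$$\Delta\Lambda\le\delta\big[-(\ell-2)d^2+C(\chi+d)d^2+C\delta\big].$$
The hypothesis implies $\ell>2$. For small $\chi$ and $\eta_0$ we obtain $\Delta\Lambda\le-c\delta\Lambda+C\delta^2$. By induction over consecutive intervals, $d\le C(\eta'+\sqrt\delta)<\eta_0$ up to time $T$, provided that $\eta'$ and $\alpha$ are small. None of these smallness conditions involves $T$.

Hence $d$ and $|v-v_*|$ remain as small as we wish. By (6) and (8), $\alpha\sigma^2/N=2g^2v/\gamma^2+O(d+\theta)$. By Lemma 2, $Q=1-2g/\gamma+O(d+\theta)$. Here $g=G(0,v)$ is close to $2$, which proves (4). ∎

We turn to a changing world. After each round, with probability $1/\tau$, the actions in one uniformly chosen state are redrawn. This is the rule of Ref. [2] with random rather than periodic times. We now fix $P$, $\tau>1$, $\gamma>0$ and $\ell\ge0$, and let $N\to\infty$. The initial preferences are deterministic, and their empirical law converges to a law $\nu$. We write $G(\nu,v)=(\gamma/2)\int M_v'\,d\nu$.

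Put $\varepsilon=1/(\tau-1/P)$ and $g_c=1+\sqrt{1+\varepsilon}$. For $0\le g\le\gamma/2$ with $g<g_c$, define
$$S(g)=\frac{\varepsilon+2g^2/\gamma}{\varepsilon+2g-g^2},\qquad F(g)=\frac{\gamma g}{2(\varepsilon+g)},$$
$$D(g)=\frac{\gamma^2\varepsilon\,[\,2+\varepsilon-g+2g(g-1)/\gamma\,]}{2(\varepsilon+g)(\varepsilon+2g-g^2)}.$$
The function $D$ is bounded below by a positive constant. With $W$ a Brownian motion, consider
$$dx=[F(g)\tanh x-\ell x]\,dt+\sqrt{D(g)}\,dW,\qquad g(t)=\frac\gamma2\,\mathbb E\operatorname{sech}^2x(t),\qquad x(0)\sim\nu.\tag{15}$$
The coefficients are locally Lipschitz in $g$. So if $G(\nu,0)<g_c$, Picard iteration gives a unique solution up to the time $T_*\le\infty$ at which $g$ reaches $g_c$.

**Theorem 2.** *Assume $G(\nu,0)<g_c$.*

*(a) For $t<T_*$, the empirical law of $X(\lfloor tN\rfloor)$ converges in probability to the law of $x(t)$. Also, in probability,*
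$$\frac1N\sum_{n<tN}\frac{A_n^2}N\ \longrightarrow\ \int_0^tS(g(s))\,ds .$$

*(b) Let $\ell=0$ and $\sup_vG(\nu,v)<g_c$. The latter holds for every $\nu$ if $\gamma\le4$, and for every $\gamma$ if $\nu$ is supported on $|x|\ge\gamma/4$. Then $T_*=\infty$ and $S(g(t))=1+O(t^{-1/2})$.*

*(c) For each $0<g<\min(g_c,\gamma/2)$ there is exactly one $\ell=L(g)>0$ for which (15) has a stationary law with gain $g$. The least volatility among these laws is*
$$S(g_o)=\frac\varepsilon{\varepsilon+g_o},\qquad\text{where}\quad 2g_o^2+\varepsilon(\gamma+2)g_o=\varepsilon\gamma,\quad g_o>0.$$
*As $\tau\to\infty$ at fixed $\gamma$, it satisfies $S(g_o)\sim\sqrt{2/(\gamma\tau)}$ and is attained at $\lambda/\Gamma\sim1/(2\log\tau)$.*

*(d) If $\gamma$ is large, and $\tau$ is large given $\gamma$, then (15) has at least three stationary laws for each $\ell$ in an open interval.*

By (b), any positive rate of change eventually removes all the benefit of learning with infinite memory. By (c), the best ratio $\Gamma/\lambda$ grows only logarithmically with $\tau$. Part (d) is the counterpart of the coexistence seen in Ref. [2].

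As $\gamma\to\infty$, $S(g_o)$ tends to $\varepsilon/(1+\varepsilon)$, and no rule that chooses strategies from past outcomes alone can do better. Indeed, $\varepsilon/(1+\varepsilon)$ is the long-run fraction of rounds whose state has not been played since it was redrawn. In such a round $\mathbb EA_n^2=N$.

*Proof of Theorem 2.* (a) We average over the fast variables by the martingale method [14]. Constants may now depend on all the fixed parameters. Fix $T<T_*$ and $\bar g<g_c$ with $\bar g>\max_{t\le T}g(t)$. Choose $p\in(2,3)$ with $\max_{0\le g\le\bar g}|1-g|^p<1+\varepsilon$, and then $0<\eta<1/2-1/p$.

Let $f$ be smooth with compact support, or $f=\operatorname{sech}^2$. For the finite game put
$$\hat b_\mu=\frac{\Omega^\mu+\xi^\mu\cdot m}{\sqrt N},\qquad u_\mu=\frac{\xi^\mu\cdot f'(X)}{\sqrt N},\qquad g=\frac\gamma2\langle\operatorname{sech}^2X\rangle,\qquad k=\frac\gamma2\langle f''(X)\rangle .$$
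Write $\hat A=A_n/\sqrt N=\hat b_{\mu_n}+\hat\zeta$, where $\hat\zeta$ is conditionally centred and uniformly subgaussian.

Stop the process when $g>\bar g$, when some $|\hat b_\mu|>N^{1/2-\eta}$, or when one of the following has occurred:

- $|\hat\zeta|>\log N$ in some round.
- Some state has lasted $\log^2N$ rounds without being redrawn.
- Just after the actions of a state $\mu$ are drawn, some average $\langle\xi^\mu\xi^{\mu'}\phi(X)\rangle$ differs from $\delta_{\mu\mu'}\langle\phi(X)\rangle/2$ by more than $N^{-1/3}$, where $\phi\in\{\operatorname{sech}^2,\ f'',\ f'\tanh\}$.

By Hoeffding's inequality and geometric tails, whp none of the three listed events occurs in $TN$ rounds.

Before stopping, $\phi(X_i)$ changes by $O(N^{-\eta})$ per round. The discount causes no difficulty because $x\phi'(x)$ is bounded. So the relation in the third item holds at all times, with error $O(N^{-\eta/2})$. In particular $\hat\zeta$ has variance $g/\gamma+O(N^{-\eta/2})$. Taylor expansion of (1) shows that playing state $\mu$ has the effect
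$$\Delta\hat b_{\mu'}=-g\hat A\,\delta_{\mu\mu'}+\text{error},\qquad \Delta u_{\mu'}=-k\hat A\,\delta_{\mu\mu'}+\text{error},\tag{16}$$
with errors at most $CN^{-\eta/2}(1+|\hat b_\mu|+\hat\zeta^2)$. For a freshly drawn state, $\hat b_\mu$ and $u_\mu$ have bounded moments, with
$$\mathbb E\hat b_\mu^2=1-g/\gamma,\qquad \mathbb E\hat b_\mu u_\mu=\langle mf'(X)\rangle/2 .$$

Let $\omega=(1-1/(\tau P))/P$. In one round a given state is played and retained with probability $\omega$, and it is redrawn with probability $\omega\varepsilon$. By (16), $V=\sum_\mu|\hat b_\mu|^p$ therefore satisfies
$$\mathbb E\Delta V\le\omega\big(|1-g|^p-1-\varepsilon+\kappa\big)V+C_\kappa\le-cV+C,$$
for small $\kappa$ and large $N$. Similarly, $V'=\sum_\mu|u_\mu|^p$ satisfies $\mathbb E\Delta V'\le-cV'+C(1+V)$. So $\hat b$ and $u$ have uniformly bounded $p$-th moments up to and including the stopping round. In particular, the probability of stopping because of $\hat b$ is $O(N^{1-p(1/2-\eta)})$, which tends to zero.

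Let $H=P^{-1}\sum_\mu\hat b_\mu^2$, $\;J=P^{-1}\sum_\mu\hat b_\mu u_\mu$ and $\Sigma=H+g/\gamma$. From (1) and (16), up to errors that vanish in $L^1$, the conditional means are $\mathbb E\hat A^2=\Sigma$ and
$$\begin{aligned}
\omega^{-1}\mathbb E\Delta H&=-2gH+g^2\Sigma+\varepsilon(1-\Sigma),\\
\omega^{-1}\mathbb E\Delta J&=-gJ-kH+gk\Sigma+\varepsilon\big(\langle mf'\rangle/2-J\big),\\
N\,\mathbb E\Delta\langle f\rangle&=-\gamma J+\frac{\gamma k}2\Sigma+\Big\langle\Big(\frac\gamma2m-\ell X\Big)f'\Big\rangle .
\end{aligned}\tag{17}$$
The variables $\hat A^2$, $H$, $J$, $\Delta H$, $\Delta J$ and $N\Delta\langle f\rangle$ have bounded moments of order $p/2>1$. Hence $\langle f\rangle$, $g$, $\int H\,dt$ and $\int J\,dt$ are tight in the uniform topology, with absolutely continuous limits. By Burkholder's inequality, the associated martingales, divided by $N$, vanish.

Sum (17) over $n<tN$, divide by $N$, and pass to a subsequential limit. The left sides of the first two lines telescope and vanish. So the limiting densities $H(t)$ and $J(t)$ make the first two right sides zero for almost every $t$. The first line gives $\Sigma=S(g)$. The second gives
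$$(\varepsilon+g)J=k(g\Sigma-H)+\varepsilon\langle mf'\rangle/2 .$$
Direct substitution shows that $\gamma^2[\Sigma/2+(H-g\Sigma)/(\varepsilon+g)]=D(g)$. The third line becomes
$$\frac d{dt}\langle f\rangle=\big\langle(F(g)\tanh x-\ell x)f'\big\rangle+\frac{D(g)}2\langle f''\rangle .$$

Using a countable dense set of test functions, every vague limit of the empirical laws solves this equation up to the limiting stopping time. Given the continuous path $g$, it is a linear Fokker–Planck equation with smooth Lipschitz drift. Its solution is unique, by testing against the backward equation, and is the law of the corresponding diffusion. The limit therefore solves (15). That solution stays strictly below $\bar g$ on $[0,T]$, so whp the game is not stopped before $T$. This proves (a).

(b) Put $\Theta(t)=\int_0^tD(g(s))\,ds\ge ct$. The function $\phi(s,x)=M'_{\Theta(t)-\Theta(s)}(x)$ solves $\partial_s\phi+D\,\partial_x^2\phi/2=0$ and satisfies $\tanh x\,\partial_x\phi\le0$. Since $F\ge0$ and $\ell=0$, Itô's formula makes $\phi(s,x(s))$ a supermartingale. Hence
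$$g(t)\le G(\nu,\Theta(t))\le\frac\gamma{\sqrt{2\pi\Theta(t)}} .$$
The first bound gives $T_*=\infty$. The second gives the claim, because $S(0)=1$. The two sufficient conditions follow from $g_c>2$ and $M_v'(x)\le\min(1,1/|x|)$, where we used (12).

(c) At constant $g$ and $\ell>0$, the unique invariant law has density proportional to
$$e^{-\ell x^2/D}(\cosh x)^{2F/D}.\tag{18}$$
The gain of this law is continuous and strictly increasing in $\ell$, because $\operatorname{sech}^2x$ and $x^2$ are negatively correlated. It runs from $0$ to $\gamma/2$. This defines $L(g)$ and shows that $L$ is continuous. The derivative $S'(g)$ has the sign of $2g^2+\varepsilon(\gamma+2)g-\varepsilon\gamma$, which gives the minimiser $g_o<\gamma/(\gamma+2)$ and the value $S(g_o)$.

As $\tau\to\infty$ we have $g_o\sim\sqrt{\varepsilon\gamma/2}$, $\;D(g_o)\to\gamma$ and $2F/D\to1$. Since the gain tends to zero, so does $\ell=L(g_o)$. The integral of (18) against $\operatorname{sech}^2x$ then tends to $\pi$. The logarithm of the total mass of (18) is asymptotic to $\gamma/(4\ell)$. Therefore $\gamma/(4\ell)\sim\log(1/g_o)\sim\frac12\log\tau$.

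(d) Suppose $g_c<\gamma/2$. By (18), $L\to0$ as $g\to0$, and $L\to\infty$ as $g\to g_c$, where $D$ diverges. It suffices to find $g'>1$ with $L(g')<L(1)$.

As $\tau\to\infty$, $D(1)\to0$ and $F(1)\to\gamma/2$, so (18) concentrates at $\pm y_*$. Hence $L(1)\to\gamma\tanh y_1/(2y_1)$, where $\cosh^2y_1=\gamma/2$. This limit diverges with $\gamma$.

Next choose $g'\in(1,g_c)$ with $D(g')=\gamma^2$. Then $g'\to2$ as $\tau\to\infty$. Letting $\gamma\to\infty$ afterwards, the density of $x/\gamma$ under (18) becomes proportional to $e^{-\ell x^2+|x|}$, and the gain tends to the value of this density at zero. That value exceeds $2$ once $\ell$ exceeds an absolute constant. So $L(g')$ stays bounded, which proves (d). ∎

Several questions remain open. For $\ell<\min(2,\gamma/2)$, our proof of coordination needs nonzero initial preferences, although they may be arbitrarily small. Exactly equal scores are not covered there. The coordinated state is controlled on horizons that diverge as $\alpha\to0$, but unlike the trap it is not shown to last forever at fixed $\alpha$. In the changing world we have not determined which stationary laws are stable, or what happens after a finite $T_*$. The changing-world simulations of Ref. [2], at $\Gamma=\infty$ and $\alpha=0.1$, lie outside both of our limits, and we do not account for their threshold $\lambda\approx3.3$.

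In summary, in the crowded limits studied here the two dynamical effects of Ref. [2] follow from the microscopic learning rule. In a fixed world, overreaction caps the effective learning rate, so fast learners with weak initial preferences need a memory of more than $N/2$ rounds to coordinate. A shorter memory suffices to maintain coordination, down to the explicit line $\ell=\ell_s$. In a changing world, under the condition of Theorem 2(b), obsolete payoffs accumulate in the scores of agents who never forget, until the population stops responding to the present.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] M. Marsili, R. Mulet, F. Ricci-Tersenghi and R. Zecchina, Phys. Rev. Lett. **87**, 208701 (2001); cond-mat/0105345.

[3] D. Challet, A. De Martino, M. Marsili and I. Pérez Castillo, J. Stat. Mech. P03004 (2006); cond-mat/0407595.

[4] J. A. F. Heimel and A. De Martino, J. Phys. A **34**, L539 (2001); cond-mat/0108066.

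[5] M. Marsili and D. Challet, Phys. Rev. E **64**, 056138 (2001); cond-mat/0102257. That paper discusses a stability condition of the type $g<2$. Its small-$\Gamma$ expansion of the volatility agrees with (3) as $\alpha\to0$.

[6] J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E **63**, 056121 (2001).

[7] D. Challet, A. De Martino and M. Marsili, *Dynamical instabilities in a simple minority game with discounting*, arXiv:0802.1054.

[8] J. Garnier-Brun, M. Benzaquen and J.-P. Bouchaud, Phys. Rev. X **14**, 021039 (2024); arXiv:2312.12252.

[9] J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee, *Understanding optimization in deep learning with central flows*, arXiv:2410.24206.

[10] R. Berthier, arXiv:2609.01034; V. X. Wang and V. Garg, arXiv:2611.29043; *Averaging principles for central flows at the edge of stability*, arXiv:2612.30515.

[11] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

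[12] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[13] S. G. Bobkov, *Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances*, Probab. Theory Relat. Fields **170**, 229 (2018).

[14] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).
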